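# Generalization of Federated Learning under Data-Dependent Splits: Allocation Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for federated learning assume that clients draw their data independently, while heterogeneous clients are often produced by splitting one dataset. We ask what happens when the split may depend on the data. The pooled sample is i.i.d., no example is altered or reweighted, and the split is fixed before training, so centralized learning is unaffected. We show that FedAvg and FedProx can nevertheless be made to overfit convex, $L$-Lipschitz, $\beta$-smooth losses. With $n$ samples, $T$ rounds and stepsize $\eta$ per round, the worst split adds $\min\{Lr,\beta r^2\}$ to the usual excess risk bound, where $r=\eta L\sqrt{\eta\beta}\,\min\{T/\sqrt n,\sqrt T\}$. The bound is dimension-free, and the new term is attained up to logarithms whenever it dominates, already with two clients. For unit constants and $n^{3/4}\le T\le n$, the optimally tuned rate deteriorates from $n^{-1/2}$ to $(nT)^{-1/4}$. SCAFFOLD keeps the rate $n^{-1/2}$ under every split.

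## 1 Introduction

In federated learning, clients train a shared model by alternating local computation with averaging at a server. FedAvg [2] takes several local gradient steps, FedProx [3] takes a proximal step, and SCAFFOLD [4] corrects local gradients to reduce client drift.

Sun, Niu and Wei [1] bound the generalization error of these three algorithms through stability. Their bounds grow with heterogeneity, but the heterogeneity term is divided by the sample size $n$. The factor $1/n$ comes from independence: one example can be resampled while every other example stays with its client.

Their experiments create heterogeneity differently, by dividing one pool of examples among the clients. A split by labels, as used there, preserves independence conditionally on the labels. A split based on a clustering of the pool, on a fitted model, or on an untrusted coordinator need not. Resampling one example may then move all the others, and the stability argument fails. This raises a question: *can the allocation of clean data, on its own, make a federated algorithm overfit, and by how much?*

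An allocation has little apparent power. It is chosen once, and every example has weight $1/n$ in every round. It can act on the model only through client drift. We determine the size of this effect for smooth convex losses.

### 1.1 Related work

**Generalization of federated learning.** The stability analysis of gradient methods [5] was extended to heterogeneous clients in [1] and to local SGD with linear speedup in [6]. Information-theoretic bounds for one round can improve with heterogeneity [7]. These works assume independent local datasets. Convergence guarantees such as [8] allow arbitrary local objectives, but here they control only the training loss.

**Adversarial use of data.** Reordering or resampling clean examples can disrupt neural network training [9, 10]. Poisoned and Byzantine clients are analyzed through stability in [11]. Our allocator has none of these powers. The closest upper bounds are those of [12, 13], which hold over all sample orders of centralized SGD. They need contractive steps, obtained from strong convexity or a piecewise version of it, and do not treat local training.

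**Overfitting in convex problems.** Empirical risk minimizers can overfit in dimension $O(n)$ [14], and gradient descent overfits non-smooth losses [15, 16]. We borrow the penalty on nearly orthogonal directions from [14] and the idea of storing the sample in the iterate from [16]. In our setting the loss is smooth and the algorithm is uniformly stable for every fixed split, so a further mechanism is needed. Table 1 compares the resulting rates.

**Table 1.** Worst-case excess risk with a tuned stepsize, for unit constants and $n^{3/4}\le T\le n$.

| Reference | Algorithm | Local datasets | Excess risk |
|---|---|---|---|
| Standard, from [1, 5, 8] | FedAvg, FedProx | Independent, any distributions | $\tilde O(n^{-1/2})$ |
| Ours | FedAvg, FedProx | Any split of an i.i.d. sample | $\tilde\Theta((nT)^{-1/4})$ |
| Ours | SCAFFOLD | Any split of an i.i.d. sample | $O(n^{-1/2})$ |

### 1.2 Our contributions

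(1) We bound the excess risk of all three algorithms under any data-dependent split. Heterogeneity enters without a factor $1/n$ for FedAvg and FedProx, and does not enter for SCAFFOLD (Theorem 1). (2) We prove a dimension-free bound over all splits, which is sharper when $T\ll n$ (Theorem 2). (3) We give a matching construction in dimension $O(n)$ (Theorem 3). (4) We derive the optimally tuned rate and the generalization gap at the stepsize of [1] (Corollaries 1 and 2).

**Notations.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\operatorname{avg}$ is a uniform average. The letters $c,C$ denote positive universal constants that may change between lines. We put $\Lambda=\log(nT)$, and tildes hide powers of $\Lambda$.

## 2 Problem Formulation

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $P$, and let
$$R(\theta)=\mathbb E_{z\sim P}\,l(\theta;z),\qquad \hat R(\theta)=\frac1n\sum_{j=1}^n l(\theta;z_j).$$

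**Definition 1.** An *allocation* is a map $\pi:[n]\to[m]$ that gives $n/m$ examples to each of $m$ clients. We write $\hat R_i$ for the mean loss on the examples of client $i$.

Thus $\operatorname{avg}_i\hat R_i=\hat R$ for every allocation. Let $\theta_T=\theta_T(S,\pi)$ be the server model after $T$ rounds, started at a fixed $\theta_0$. Let $\theta^*$ minimize $R$. We study the excess risk and the generalization gap under the worst allocation:
$$\mathcal E=\mathbb E_S\max_\pi\,[R(\theta_T)-R(\theta^*)],\qquad \mathcal G=\mathbb E_S\max_\pi\,[R(\theta_T)-\hat R(\theta_T)].$$

## 3 Summary of Federated Learning Algorithms

We use the algorithms of [1] with full participation and exact local gradients. Remark 1 treats sampled gradients. In round $t$, each client starts at $\theta_t$, and the server sets $\theta_{t+1}$ to the average of their results.

- **FedAvg** takes $K$ steps $\theta_{i,k+1}=\theta_{i,k}-\alpha\nabla\hat R_i(\theta_{i,k})$.
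- **SCAFFOLD** takes $K$ steps $\theta_{i,k+1}=\theta_{i,k}-\alpha[\nabla\hat R_i(\theta_{i,k})-\nabla\hat R_i(\theta_t)+\nabla\hat R(\theta_t)]$.
- **FedProx** returns $\arg\min_\theta\hat R_i(\theta)+\|\theta-\theta_t\|^2/(2\eta)$.

For the first two, put $\eta=\alpha K$ and call $\theta_{i,0},\dots,\theta_{i,K-1}$ the *query points*. For FedProx, the only query point is the proximal point, which we also denote by $\theta_{i,k}$. In all three cases,
$$\theta_{t+1}=\theta_t-\eta\operatorname{avg}_{i,k}\nabla\hat R_i(\theta_{i,k}).\tag{1}$$

## 4 Main Results

**Assumption 1.** Each $l(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth.

**Assumption 2.** The risk $R$ has a minimizer with $\|\theta_0-\theta^*\|\le B$. We put $\Delta_0=R(\theta_0)-R(\theta^*)$.

**Assumption 3.** The normalized stepsize $b:=\eta\beta$ lies in $[1/n,1/2]$.

The largest stepsize in Theorem 3 of [1] corresponds to $b=1/24$. Our baseline is
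$$\mathcal E_0=\frac{B^2}{\eta T}+\frac{L^2\eta T}{n}+\beta\eta^2L^2\log(eT),$$
whose terms measure optimization error, stability and drift bias. The following fact is standard.

**Proposition 1.** Suppose the clients instead sample independently from arbitrary distributions $P_i$, and $P=\operatorname{avg}_iP_i$. Then FedAvg and FedProx have expected gap at most $2L^2\eta T/n$ and expected excess risk at most $2\mathcal E_0$.

All proofs are in the appendices.

### 4.1 Upper bounds

For an allocation rule $\pi=\pi(S)$, measure heterogeneity along the trajectory by
$$\zeta_t^2=\operatorname{avg}_i\|\nabla\hat R_i(\theta_t)-\nabla\hat R(\theta_t)\|^2,\qquad \zeta^2=\frac1T\sum_{t<T}\mathbb E\zeta_t^2.$$

**Theorem 1.** Under Assumptions 1–3, for FedAvg and FedProx with any allocation rule,
$$\mathbb ER(\theta_T)-R(\theta^*)\le C\Big[\frac{B^2}{\eta T}+\eta T\Big(\frac{L^2}{n}+b^2\zeta^2\Big)+b^2\Big(\Delta_0+\frac{L^2}{\beta}\Big)\Big].$$
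For SCAFFOLD,
$$\mathcal E\le C\Big[\frac{B^2}{\eta T}+\frac{L^2\eta T}{n}+b^4\Big(\Delta_0+\frac{L^2}{\beta}\Big)\Big].$$

The term $\eta Tb^2\zeta^2$ grows with training time and does not decrease with $n$. For SCAFFOLD, the cost of the allocation is bounded uniformly in $T$.

With fewer rounds than samples, more can be said. Define
$$r=\eta L\sqrt b\,\min\Big\{\frac{T}{\sqrt n},\sqrt T\Big\}.$$

**Theorem 2.** Under Assumptions 1–3, FedAvg and FedProx satisfy, for every $m$, $K$ and dimension,
$$\mathcal E\le C\mathcal E_0+C\min\{Lr,\beta r^2\}\log^5n,\qquad \mathcal G\le\frac{2L^2\eta T}{n}+CLr\log^{5/2}n.$$

For $T\le n$, the radius $r$ is the geometric mean of two lengths: the sensitivity $\eta LT/n$ to one example, and the accumulated drift $b\eta LT$. The proof hides a block of about $bn$ examples. It then shows that, given all the other examples, every possible output has a short approximate description.

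### 4.2 Lower bound

**Theorem 3.** There is a universal constant $C_0$ with the following property. Consider FedProx, or FedAvg with any $K\ge2$. Suppose that
$$2\le m\le n/5,\qquad C_0n^{-1/2}\le b\le1/2,\qquad r\ge C_0\Lambda^3\eta L.$$
Then there is a problem in dimension $O(n)$, satisfying Assumption 1 and having $\theta_0=\theta^*$, for which
$$\min\{\mathcal E,\mathcal G\}\ge c\,\Lambda^{-4}\min\{Lr,\beta r^2\}.$$

The lower restrictions on $b$ and $r$ exclude only cases in which the new term is already covered by the baseline. If $b<C_0n^{-1/2}$, then $\beta r^2\le b^2L^2\eta T\le C_0^2L^2\eta T/n$. If $r<C_0\Lambda^3\eta L$, then $\beta r^2=\tilde O(\beta\eta^2L^2)$. Theorems 2 and 3 therefore identify the additional excess risk up to logarithms.

The construction explains the geometric mean. Ordinary training stores a blurred copy of the sample in the model. The allocation uses drift to store about $bn$ further bits, chosen to distinguish the sample from those with similar copies. The two together identify the entire sample.

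Theorem 3 also shows that the heterogeneity term of Theorem 1 is needed. Apply it with a prescribed level $\zeta\le L$ in place of $L$, so that every $\zeta_t\le\zeta$. For $b\ge C_0n^{-1/2}$, $n\le T\le b^{-3}$ and large $n$, it gives excess risk $\tilde\Omega(\eta Tb^2\zeta^2)$.

In both corollaries, $L=\beta=B=1$, $K\ge2$, $2\le m\le n/5$, and $n$ is sufficiently large.

**Corollary 1.** For FedAvg and FedProx with $n^{2/3}\le T\le n$,
$$\inf_{\eta\le1/2}\ \sup_{l,P}\ \mathcal E=\tilde\Theta\big((nT)^{-1/4}\big).$$
With independent clients, they attain $\tilde O(n^{-1/2})$ for $n^{3/4}\le T\le n$. SCAFFOLD attains $\mathcal E=O(n^{-1/2})$ for $n^{5/8}\le T\le n$.

**Corollary 2.** For FedAvg and FedProx with $\eta=1/24$ and $\sqrt n\log^4n\le T\le n^2$,
$$\sup_{l,P}\mathcal G=\tilde\Theta\big(\min\{T/\sqrt n,\sqrt T\}\big).$$

At the stepsize of [1], a constant gap can thus appear after $\tilde O(\sqrt n)$ rounds. With independent clients it takes $\Omega(n)$ rounds, however different their distributions are.

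**Remark 1.** Suppose FedAvg samples one local example uniformly at each step, after the allocation has been fixed. The excess risk bound of Theorem 2 then holds with an additional term $\beta\eta^2L^2T/K$. The excess risk bound of Theorem 3 holds once $K\ge C\Lambda^4b^{-1}\max\{1,n/T\}$.

## 5 Conclusion

A single allocation of clean data can make FedAvg and FedProx overfit smooth convex losses. We have determined the additional excess risk up to logarithms and shown that drift correction reduces it. The allocation in our lower bound is adversarial, and we do not claim that common splits behave this way. For the gap $\mathcal G$, our bounds match when $\beta r\ge L$. When $\beta r<L$, they place the additional term between $\beta r^2$ and $Lr$, and its exact order remains open.

## A Proofs of Proposition 1 and Theorem 1

In round $t$, put $g_t=\nabla\hat R(\theta_t)$, $\bar\theta_k=\operatorname{avg}_i\theta_{i,k}$, and
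$$\delta_t^2=\max_k\operatorname{avg}_i\|\theta_{i,k}-\theta_t\|^2,\qquad \sigma_t^2=\max_k\operatorname{avg}_i\|\theta_{i,k}-\bar\theta_k\|^2.$$

Proximal steps, and gradient steps with stepsize at most $1/\beta$, are non-expansive for our losses [1, Lemmas 2 and 3]. So the round map $\Phi:\theta_t\mapsto\theta_{t+1}$ of FedAvg or FedProx is non-expansive.

Successive gradient steps therefore never lengthen. Also, $\theta_t$ is the proximal point of $\theta_t+\eta\nabla\hat R_i(\theta_t)$. Both algorithms thus satisfy $\|\theta_{i,k}-\theta_t\|\le\eta\|\nabla\hat R_i(\theta_t)\|$, and
$$\sigma_t^2\le\delta_t^2\le\eta^2(\zeta_t^2+\|g_t\|^2)\le\eta^2L^2.\tag{2}$$

A SCAFFOLD client runs gradient descent on a convex function whose gradient at $\theta_t$ is $g_t$. Hence $\|\theta_{i,k}-\theta_t\|\le\eta\|g_t\|$. By smoothness, $\theta_{i,k}$ is within $b\eta\|g_t\|$ of the common point $\theta_t-k\alpha g_t$. For SCAFFOLD this gives
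$$\delta_t\le\eta\|g_t\|,\qquad \sigma_t\le b\eta\|g_t\|.\tag{3}$$

Define
$$D(\theta;z)=l(\theta;z)-l(\theta^*;z)-\langle\nabla l(\theta^*;z),\theta-\theta^*\rangle\ge0.$$
Its population mean is $R(\theta)-R(\theta^*)$. Let $\hat D$ be its empirical mean.

**Lemma 1.** Put $\varepsilon=\beta\eta^2L^2$. For FedAvg and FedProx, every allocation and every $u$,
$$\hat R(\theta_T)-\hat R(u)\le\frac{\|\theta_0-u\|^2}{2\eta T}+\varepsilon\log(eT).\tag{4}$$
Moreover, $\mathbb E\max_\pi\hat D(\theta_T)\le3\mathcal E_0$.

*Proof.* Convexity and smoothness give
$$\hat R_i(\theta_{t+1})\le\hat R_i(u)+\langle\nabla\hat R_i(\theta_{i,k}),\theta_{t+1}-u\rangle+\tfrac\beta2\|\theta_{t+1}-\theta_{i,k}\|^2.$$
Average over $i,k$. The last term averages to at most $\beta\|\theta_{t+1}-\theta_t\|^2+\varepsilon$. Using (1) and $b\le1/2$,
$$\hat R(\theta_{t+1})-\hat R(u)\le\frac{\|\theta_t-u\|^2-\|\theta_{t+1}-u\|^2}{2\eta}+\varepsilon.\tag{5}$$

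We pass to the last iterate as in [17]. Let $A_j$ be the mean of $\hat R$ over the last $j$ iterates. Summing (5) with $u=\theta_{T-j}$ gives $A_j\le\hat R(\theta_{T-j})+\varepsilon$, hence $A_j\le A_{j+1}+\varepsilon/(j+1)$. Thus $A_1\le A_T+\varepsilon\log T$. Bounding $A_T$ by (5) proves (4).

Next let $g=\|\nabla\hat R(\theta^*)\|$ and $M=\max_{t\le T}\|\theta_t-\theta^*\|$. For $u=\theta^*$, the left side of (5) is at least $-gM$. So $M^2\le B^2+2\eta T(\varepsilon+gM)$, and
$$gM\le2\eta Tg^2+g\sqrt{B^2+2\eta T\varepsilon}\le\tfrac52\eta Tg^2+\frac{B^2}{2\eta T}+\varepsilon.$$
Finally, $\hat D(\theta_T)\le\hat R(\theta_T)-\hat R(\theta^*)+gM$ and $\mathbb Eg^2\le L^2/n$. ∎

*Proof of Proposition 1.* Replacing one example changes its client's gradient by at most $2Lm/n$. It therefore changes $\Phi$ by at most $2\eta L/n$, and $\theta_T$ by at most $2\eta LT/n$. Exchanging each example with an independent copy from the same distribution bounds the expected gap by $2L^2\eta T/n$. Add (4) with $u=\theta^*$. ∎

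Let $\phi_t$ be the run of the same algorithm with $m=1$. This is centralized gradient descent or the proximal point method. Both satisfy the classical bound $\hat R(\phi_T)-\hat R(u)\le\|\theta_0-u\|^2/(2\eta T)$. With the preceding stability estimate,
$$\mathbb E[R(\phi_T)-\hat R(\phi_T)]\le\frac{2L^2\eta T}{n},\qquad \mathbb ER(\phi_T)-R(\theta^*)\le\frac{B^2}{2\eta T}+\frac{2L^2\eta T}{n}.\tag{6}$$

**Lemma 2.** For all three algorithms, $\|\theta_T-\phi_T\|^2\le b\sum_{t<T}\sigma_t^2$.

*Proof.* At a given query index, let $\phi$ be the centralized query point. Put
$$\Delta=\bar\theta_k-\phi,\qquad e_i=\theta_{i,k}-\bar\theta_k,\qquad u_i=\nabla\hat R_i(\theta_{i,k})-\nabla\hat R_i(\phi).$$
Co-coercivity gives $\langle u_i,\Delta+e_i\rangle\ge\|u_i\|^2/\beta$, so
$$2\langle u_i,\Delta\rangle\ge\|u_i\|^2/\beta-\beta\|e_i\|^2.$$
For FedAvg and SCAFFOLD, the next difference is $\Delta-\alpha\operatorname{avg}_iu_i$. Its squared norm is at most $\|\Delta\|^2+\alpha\beta\sigma_t^2$. For FedProx, the previous difference is $\Delta+\eta\operatorname{avg}_iu_i$. Its squared norm is at least $\|\Delta\|^2-b\sigma_t^2$. Sum over all steps. ∎

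Since $\|\nabla R\|^2\le2\beta(R-R(\theta^*))$, smoothness also gives
$$R(\theta)-R(\theta^*)\le2[R(\phi)-R(\theta^*)]+\beta\|\theta-\phi\|^2.\tag{7}$$

*Proof of Theorem 1.* By (1), $\theta_{t+1}=\theta_t-\eta(g_t+\xi_t)$ with $\|\xi_t\|\le\beta\delta_t$. Hence
$$\hat R(\theta_{t+1})\le\hat R(\theta_t)-\tfrac\eta2\|g_t\|^2+\tfrac\eta2\beta^2\delta_t^2.$$
Put $X=\hat R(\theta_0)-\hat R(\phi_T)$ and $Q=\|\theta_T-\phi_T\|$. Summing and using (2) with $b\le1/2$ gives
$$\eta\sum_t\|g_t\|^2\le\tfrac83(X+LQ)+\tfrac\eta3\sum_t\zeta_t^2.$$
Lemma 2 gives $\beta Q^2\le b^2\eta\sum_t(\zeta_t^2+\|g_t\|^2)$. Absorbing the term $LQ$ by Young's inequality yields
$$\beta Q^2\le Cb^2\Big(X+\frac{L^2}{\beta}+\eta\sum_t\zeta_t^2\Big).$$
For SCAFFOLD, using (3) removes the terms $\zeta_t$ and replaces $b^2$ by $b^4$. By (6), $\mathbb EX\le\Delta_0+2L^2\eta T/n$. Now apply (7) and (6). ∎

## B Proof of Theorem 2

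If $T\ge n$, Lemma 2 and (2) give $\|\theta_T-\phi_T\|\le r$ for every allocation. The theorem follows from (6), (7) and Lipschitz continuity. We therefore assume $T\le n$.

Partition $[n]$ into fixed blocks with sizes in $[bn,4bn]$, and fix one block $I$. For a function $X$ of an example, write $PX$, $P_IX$ and $P_SX$ for its means under $P$, on the block, and on the whole sample. Put
$$A=b\eta LT=r\sqrt{bn},\qquad J_*=\lceil\log_2n\rceil,\qquad \varepsilon_J=10A\sqrt{J_*+1}\,2^{-J/2}.$$

### B.1 Short descriptions of the output

A *word* is a finite string of integers from $\{0,\dots,n\}$ and a fixed set of separators. Some of its integers *name* examples. The next lemma combines Maurey's sampling method [18] with multilevel Monte Carlo, which [19] applies to proximal points.

**Lemma 3.** One can assign to each word $\omega$ a point $u(\omega)$, depending only on $\omega$, the examples it names and the examples outside $I$, with the following property. For every sample, allocation and $0\le J\le J_*$, some word $\omega_J$ of length at most $h_J=C(J+1)2^J$ satisfies
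$$\|u(\omega_J)-\theta_T\|\le\varepsilon_J.$$
The word $\omega_0$ can be taken empty.

*Proof.* **Local approximations.** Let $\theta_{i,k}(y)$ be a query point in a round started at $y$. For each $\ell\ge0$ we construct a random map $Y_\ell$, described by a word of expected length $O(2^\ell)$, such that
$$\mathbb E\|Y_\ell(y)-\theta_{i,k}(y)\|^2\le\eta^2L^22^{-\ell}\quad\text{for every }y.\tag{8}$$
Take $Y_0(y)=y$, and now let $\ell\ge1$.

For FedAvg, at each of the $k$ steps draw a Poisson number of the client's examples, with mean $2^\ell/K$, uniformly with replacement. Subtract $\eta2^{-\ell}$ times the sum of their gradients. This step is conditionally unbiased and has variance at most $\eta^2L^22^{-\ell}/K$. Non-expansiveness of the exact step gives (8). The word lists the nonempty groups of examples in order.

For FedProx, draw a Poisson number of the client's examples with mean $2^\ell$. Let $F$ be $2^{-\ell}$ times their total loss, and let $Y_\ell$ be the proximal map of $\eta F$. The true proximal point $p$ satisfies
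$$p=Y_\ell\big(y+\eta\nabla F(p)-\eta\nabla\hat R_i(p)\big).$$
Non-expansiveness again gives (8).

**One round.** The map
$$\Psi(y)=y-\frac\eta n\sum_{j\notin I}\nabla l(y;z_j)$$
needs no description. Let $V_0(y)=-(\eta|I|/n)\nabla l(y;z_j)$, with $j$ uniform in $I$. For $\ell\ge1$, draw $j$ uniformly from $[n]$ and a uniform query index $k$. Draw the local approximations for $(\pi(j),k)$ and put
$$V_\ell(y)=-\eta\big[\nabla l(Y_\ell(y);z_j)-\nabla l(Y_{\ell-1}(y);z_j)\big].$$
By (8), smoothness and $|I|\le4bn$, we have $\mathbb E\|V_\ell(y)\|^2\le16(b\eta L)^22^{-\ell}$ for all $\ell\ge0$. The means telescope, so (1) and (8) give
$$\Big\|\Psi(y)+\sum_{\ell=0}^J\mathbb EV_\ell(y)-\Phi(y)\Big\|\le s:=b\eta L2^{-J/2}.$$

**All rounds.** Start at $y_0=\theta_0$ and put $\nu_\ell=2^{J-\ell}/T$. In each round, for each $\ell\le J$, draw a Poisson number of independent copies of $V_\ell$, with mean $\nu_\ell$. Set
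$$y_{t+1}=\Psi(y_t)+\sum_{\ell=0}^J\frac1{\nu_\ell}\sum_{\text{copies}}V_\ell(y_t).$$
The conditional variance is at most $v=16(J+1)(b\eta L)^2T2^{-J}$. Since $\Phi$ is non-expansive, $e_t=(\mathbb E\|y_t-\theta_t\|^2)^{1/2}$ satisfies $e_{t+1}^2\le(e_t+s)^2+v$. By induction,
$$e_T\le Ts+\sqrt{Tv}\le\varepsilon_J/2.$$

Record $J$ and, for each copy, its round, level and examples. This word has expected length $O(\sum_\ell T\nu_\ell2^\ell)=O((J+1)2^J)$. It allows $y_T$ to be computed without knowing $\pi$, and we define $u(\omega)=y_T$. By Markov's inequality, some realization meets both the length bound and the error bound.

For the empty word, and for malformed words, let $u$ be the $T$-th iterate of $\Psi$ from $\theta_0$. Since $\|\Psi-\Phi\|\le5b\eta L$ everywhere, its error is at most $5A\le\varepsilon_0$. ∎

### B.2 From descriptions to risk

We use a self-normalized form of the sample compression argument [20, 21].

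**Lemma 4.** Let $h\ge1$. For each pair of words of length at most $h$, let $X$ be a bounded function of $z$ determined by the examples they name and those outside $I$. For every fixed $\lambda>0$,
$$\mathbb E\max_X\Big\{(P-P_I)X-\frac\lambda2(P+P_I)X^2\Big\}\le\frac{Ch\log n}{\lambda|I|}.$$

*Proof.* Multiplied by $\lambda|I|$, the expression in braces is the sum over $j\in I$ of
$$\lambda PX-\tfrac{\lambda^2}2PX^2-\lambda X(z_j)-\tfrac{\lambda^2}2X(z_j)^2.$$
Each named index contributes at most $1$. Condition on the named examples and those outside $I$. The remaining terms are independent, and each has exponential moment at most $1$, because $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. The sum therefore has exponential moment at most $e^{2h}$. There are at most $(n+C)^{2h+2}$ pairs of words. Sum these moments and apply Jensen's inequality. ∎

*The gap.* Write $u_J=u(\omega_J)$ and $X_J=l(u_J;\cdot)-l(u_{J-1};\cdot)$. Then $|X_J|\le2L\varepsilon_{J-1}$. Also,
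$$\varepsilon_{J-1}^2h_J/|I|\le Cr^2\log^2n.\tag{9}$$
Optimizing $\lambda$ in Lemma 4 gives $\mathbb E\max_\pi(P-P_I)X_J\le CLr\log^{3/2}n$.

Sum over $1\le J\le J_*$. The initial term $(P-P_I)l(u_0;\cdot)$ does not depend on $\pi$ and has mean zero. Replacing $u_{J_*}$ by $\theta_T$ costs at most $2L\varepsilon_{J_*}\le CLr\sqrt{\log n}$. Since $P_S$ is a convex combination of the block means, $\mathcal G\le CLr\log^{5/2}n$. Together with (4), this gives
$$\mathcal E\le\mathcal E_0+CLr\log^{5/2}n.$$

*The quadratic bound.* We use self-bounding as in [22], applied to the divergence from $\theta^*$ as in [23]. Since $D$ is nonnegative and $\beta$-smooth, $\|\nabla D\|^2\le2\beta D$. So $F(\theta;z)=\sqrt{2D(\theta;z)/\beta}$ is $1$-Lipschitz in $\theta$. Put
$$f=F(\theta_T;\cdot),\qquad f_J=\big(F(u_J;\cdot)-\varepsilon_J\big)_+.$$
Then $f-2\varepsilon_J\le f_J\le f$. Consequently $X_J=f_J^2-f_{J-1}^2$ satisfies $X_J^2\le16\varepsilon_{J-1}^2f^2$.

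Apply Lemma 4 with $\lambda_J=1/(32J_*\varepsilon_{J-1}^2)$ and sum over $J$. Simultaneously for all allocations,
$$(P-P_I)(f_{J_*}^2-f_0^2)\le\tfrac14(P+P_I)f^2+Z,$$
where $Z$ does not depend on $\pi$ and $\mathbb EZ\le Cr^2\log^5n$ by (9). Since $\frac12f^2-4\varepsilon_{J_*}^2\le f_{J_*}^2\le f^2$,
$$\tfrac14Pf^2\le\tfrac54P_If^2+(P-P_I)f_0^2+Z+4\varepsilon_{J_*}^2.$$
The term involving $f_0$ does not depend on $\pi$ and has mean zero. Average over the blocks with weights $|I|/n$, maximize over $\pi$, and take expectations. This gives
$$\mathcal E\le5\,\mathbb E\max_\pi\hat D(\theta_T)+C\beta r^2\log^5n.$$
Lemma 1 completes the proof. ∎

## C Proof of Theorem 3

It suffices to construct a $15$-Lipschitz, $b$-smooth loss $\tilde l$ for $\eta=1$. The general case follows by taking $l(\theta;z)=\eta L_0^2\tilde l(\theta/(\eta L_0);z)$ with $L_0=L/15$. In this appendix, $r$ denotes the normalized radius, so
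$$r^2=b\min\{T^2/n,T\},\qquad r\ge C_0\Lambda^3.$$
We seek excess risk at least $c\Lambda^{-4}\min\{r,br^2\}$. The small constants $c_1,c_2$ below are chosen first, and $C_0$ last. The hypotheses force $n\ge4C_0^2$. Set
$$a=\frac b5,\quad \tau=\frac1{200},\quad \delta=a\tau,\quad \mu=\frac{4\Lambda}{T},$$
$$d=\Big\lfloor\frac{bn}{512}\Big\rfloor,\quad q=\Big\lceil\frac{n}{16d}\Big\rceil,\quad \kappa^2=\min\Big\{1,\frac{\mu d}{a}\Big\}.$$
Then $\mu\le a$, $d\ge bn/1024$ and $q\le n/(8d)$. We use the one-sided Huber function
$$H_{a,\delta}(t)=\int_0^{\max\{t,0\}}\min\{as,\delta\}\,ds.$$

### C.1 The distribution and the allocations

Let $P$ be uniform on $\mathcal Z=[8]\times[d]\times[\lceil n/d\rceil]$. Its size $N$ lies in $[8n,16n]$. The first coordinate of an example is its type:

- Type 1 has sign $s(z)=1$, and type 2 has sign $s(z)=-1$. All other types have sign zero.
- Type 3 examples are *writers*. The second coordinate $h(z)$ is their *bucket*.
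- Types 4 to 8 are *fillers*.

A bucket is *full* if the sample contains at least $q$ of its writers. Regard the sample as a multiset, and call it *good* if:

1. it contains between $n/9$ and $n/7$ examples of type 1, and at least $n/2$ fillers;
2. its mean sign satisfies $|\bar s|\le\delta$;
3. at least $d/2$ buckets are full.

By Chebyshev's inequality, the first two conditions fail with arbitrarily small probability when $C_0$ is large. Each bucket count has mean $n/(8d)\ge128$, so a bucket fails to be full with probability at most $1/32$. By Markov's inequality, the third condition fails with probability at most $1/16$. The sample is therefore good with probability at least $1/2$.

For a good sample and a set $W$ of full buckets, define $\pi_W$ as follows. Call $\lfloor m/2\rfloor$ clients *active*. Spread the type 1 examples evenly among them. Give them also exactly $q$ writers from each bucket in $W$, and fill their remaining places with fillers. All other examples go to the inactive clients.

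This is feasible because the active capacity lies in $[n/3,n/2]$ and $n/7+dq<n/3$. Each active client has at least $\lfloor2n/(9m)\rfloor\ge n/(9m)$ examples of type 1. Active clients thus have mean sign at least $1/9$, and inactive clients have mean sign at most zero.

### C.2 Drift records the allocation

Use coordinates $y\in\mathbb R$, $x\in\mathbb R^{\mathcal Z}$ and $v\in\mathbb R^d$. Let $e_z$ be the basis vectors of $\mathbb R^{\mathcal Z}$ and $\bar e$ their mean. The base loss is
$$l_0=\frac a2y^2+\frac\mu2(\|x\|^2+\|v\|^2)-s(z)y-\langle e_z-\bar e,x\rangle+\mathbf 1\{z\text{ is a writer}\}\,H_{a,\delta}(y-\tau-\kappa v_{h(z)}).$$
It is strongly convex and $3a$-smooth. Its round map is thus a contraction and has a unique fixed point.

**Lemma 5.** Let $S$ be good, let $c_S\in\mathbb Z^{\mathcal Z}$ be its vector of counts, and put $V=\kappa\delta q/(\mu n)$. Under $\pi_W$, the fixed point satisfies
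$$x=x_S:=\frac{c_S/n-\bar e}{\mu},\qquad v_h=0\ \ (h\notin W),\qquad \frac V3\le v_h\le V\ \ (h\in W).$$

*Proof.* Consider a block $p$ of coordinates with quadratic coefficient $\nu\in\{a,\mu\}$. Call the negative gradient of the remaining terms the *force*. A local point in a round started at $p$ has the form
$$p'=(1-\gamma)p+\gamma\bar F/\nu,\qquad 0\le\gamma\le\nu.\tag{10}$$
For FedProx, $\gamma=\nu/(1+\nu)$, and $\bar F$ is the force at the proximal point. After $k$ FedAvg steps, $\gamma=1-(1-\nu/K)^k$, and $\bar F$ is a mean of the earlier forces with weights that increase in time.

Call a FedAvg query point *late* if $k\ge K/2$, and call the FedProx query point late. Late points have $\gamma\ge\nu/3$. Since $K\ge2$, they carry weight at least $1/3$ in the final mean $\bar F_i$ of each client. At a fixed point,
$$p=\operatorname{avg}_i\bar F_i/\nu.\tag{11}$$

Equation (11) gives the formula for $x$. Each writer has slope $H'_{a,\delta}\in[0,\delta]$, so it also gives $-2\tau\le y\le\tau$ and $v\ge0$. By (10), all local points have $v'\ge0$, and those of inactive clients have $y'\le\tau$. Writers at inactive clients therefore exert no force. Hence $v_h=0$ for $h\notin W$, and $v_h\le V$ for $h\in W$.

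The choice of $\kappa$ ensures $\kappa V\le\tau$. At a late point of an active client, (10) gives
$$\kappa v'_h\le\kappa V+\delta\le2\tau,\qquad y'\ge-2\tau+\tfrac13\big(\tfrac19-\tau\big)\ge4\tau.$$
The writer's argument is then at least $\tau=\delta/a$, so its slope equals $\delta$. Equation (11) gives $v_h\ge V/3$ for $h\in W$. ∎

Next we choose allocations so that similar samples receive different records. This is the graph coloring idea from coding with side information [24].

**Lemma 6.** Let $\varrho=c_1r/\Lambda^2$ with $c_1$ sufficiently small. One can choose an allocation for every good $S$ so that the resulting pairs $(x_S,v_S)$ are at distance at least $\varrho$ from each other and from the origin.

*Proof.* Fix $S$, with $d'\ge d/2$ full buckets. By Hoeffding's inequality, a Hamming ball of radius $d'/4$ contains at most a fraction $e^{-d'/8}$ of their subsets. Greedy packing gives at least $e^{d/16}$ sets $W$ with pairwise symmetric differences at least $d/8$. By Lemma 5, their fixed points have pairwise squared distances in $v$ at least
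$$\frac{dV^2}{72}\ge c\min\Big\{\frac{a^2}{\mu^2d},\frac a\mu\Big\}\ge\frac{cr^2}{\Lambda^2}\ge4\varrho^2.$$

Counts are integers, so $\|x_S-x_{S'}\|<\varrho$ implies
$$\|c_S-c_{S'}\|_1\le\|c_S-c_{S'}\|^2\le(\varrho\mu n)^2\le16c_1^2bn/\Lambda^2.$$
The number of such $S'$, including $S$, is at most $(2N+1)^{16c_1^2bn/\Lambda^2}$. For small $c_1$ this is less than $e^{d/16}$.

Process the good samples in any order. Each earlier nearby sample, and the origin, excludes at most one candidate for $S$, because the candidates are $2\varrho$-separated. A candidate therefore remains. ∎

### C.3 Separation causes overfitting

There are at most $2^{N+n}\le2^{17n}$ samples. Choose unit vectors $w_S\in\mathbb R^{O(n)}$, one for each good sample, with pairwise inner products at most $1/4$. Normalized random sign vectors have this property with positive probability.

Add a block $w$, and write $\xi=(x,v,w)$ and $\xi_S=(x_S,v_S,0)$. By (11), $\|\xi_S\|\le2/\mu$. Also $\mu\varrho\le1$, while $\varrho\ge c_1C_0$ can be made larger than any universal constant.

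Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Define
$$U(\xi)=-c_2\mu\varrho\sum_{S\text{ good}}\langle w_S,w\rangle\,\psi(\|\xi-\xi_S\|/\varrho).$$
The summands vanish outside disjoint open balls of radius $\varrho/2$, and $\|w\|\le\varrho/2$ on these balls. Thus $\|\nabla U\|\le Cc_2\mu\varrho$ and $\|\nabla^2U\|\le Cc_2\mu$, with $C$ independent of the dimension. Choose $c_2\le1/8$ so that these bounds are at most $1$ and $\mu/2$. Note that $U$ vanishes near the origin.

For each $z$, define the convex set
$$\mathcal C_z=\{w:\langle w_S,w\rangle\le c_2\varrho/4\text{ for every good }S\text{ not containing }z\}.$$
The full loss is
$$l_1=l_0+\frac\mu2\|w\|^2+U(\xi)+H_{a,1}(\operatorname{dist}(w,\mathcal C_z)).$$
The last term is a Moreau envelope of the distance function, so it is convex, $1$-Lipschitz and $a$-smooth. Hence $l_1$ is $\mu/2$-strongly convex and $b$-smooth.

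**Lemma 7.** Run the algorithm on $l_1$ from the origin, with a good sample $S$ and its allocation from Lemma 6. For every $z\notin S$, the output satisfies $\operatorname{dist}(w,\mathcal C_z)\ge c_2\varrho/2$.

*Proof.* Take the fixed point of the base loss and its local points, and append $w=c_2\varrho w_S$ to each. By (10), their $\xi$-coordinates are within $4+c_2\varrho<\varrho/4$ of $\xi_S$. There, $U=-c_2\mu\varrho\langle w_S,w\rangle$, whose gradient cancels $\mu w$.

If $z\in S$, every sample in the definition of $\mathcal C_z$ differs from $S$. So $c_2\varrho w_S\in\mathcal C_z$, and the last term of $l_1$ has zero gradient. The extended points therefore satisfy all local update equations for $l_1$. They give a fixed point $\theta_S$, with $\|\theta_S\|\le4/\mu\le T$.

By strong convexity, each round contracts distances by a factor at most $e^{-\mu/4}$. Hence
$$\|\theta_T-\theta_S\|\le Te^{-\Lambda}\le1\le c_2\varrho/4.$$
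The output thus has $\langle w_S,w\rangle\ge3c_2\varrho/4$, which proves the claim. ∎

*Completion of the proof.* To obtain $\tilde l$, replace $\frac a2y^2$ by $H_{a,5}(|y|)$ and $\frac\mu2\|\xi\|^2$ by $H_{\mu,5}(\|\xi\|)$. The five other terms each have gradient norm at most $1$. By (10), the run on $l_1$ stays in the region $|y|\le5/a$, $\|\xi\|\le5/\mu$, where the two losses have the same gradient. The run is therefore unchanged.

The support of $U$ lies strictly inside $\|\xi\|\le5/\mu$, so $H_{\mu,5}(\|\xi\|)+U(\xi)$ is convex. Thus $\tilde l$ is convex, $b$-smooth and $15$-Lipschitz.

The function $H_{\mu,5}(\|\xi\|)+U(\xi)$ has value and gradient zero at the origin, so it is nonnegative. The two linear terms of $\tilde l$ have population mean zero. All remaining terms are nonnegative and vanish at the origin. Hence $R\ge0=R(0)$, and we may take $\theta_0=\theta^*=0$.

A fresh example lies outside $S$ with probability at least $7/8$. Since $H_{a,1}(t)\ge\frac12\min\{t,at^2\}$ for $t\ge0$, Lemma 7 gives
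$$\mathcal E\ge\tfrac12\cdot\tfrac78\,H_{a,1}(c_2\varrho/2)\ge c\min\{\varrho,b\varrho^2\}\ge c\Lambda^{-4}\min\{r,br^2\}.$$
Finally, (4) with $u=0$ gives $\mathcal G\ge\mathcal E-225\,b\log(eT)$. Because $\varrho\ge c_1C_0\Lambda$, the subtracted term is at most $\mathcal E/2$ when $C_0$ is large. ∎

## D Proofs of Corollaries 1 and 2 and Remark 1

*Corollary 1.* Here $b=\eta$ and $r^2=\eta^3T^2/n$. Put $\eta_*=n^{1/4}T^{-3/4}$. At this stepsize, every term in the excess risk bound of Theorem 2 is $\tilde O((nT)^{-1/4})$.

For the lower bound, suppose first that $\eta\le C_0\eta_*$. Take $\theta_0=0$ and the deterministic loss $H_{1,s}(|\theta-1|)$, with $s=\frac14\min\{1,1/(\eta T)\}$. The iterate moves at most $1/4$, so its excess risk is at least $s/2\ge c(nT)^{-1/4}$.

If $\eta>C_0\eta_*$, then $b\ge C_0n^{-1/2}$, $r/\eta\ge n^{1/24}$ and $r^2\ge(nT)^{-1/4}$. Theorem 3 applies and gives the claim. The last two assertions follow from Proposition 1 and Theorem 1 with $\eta=\sqrt n/T$. ∎

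*Corollary 2.* Here $r$ has order $\min\{T/\sqrt n,\sqrt T\}$, which is at least $T/n$ and at least $\log^4n$. Apply Theorems 2 and 3. ∎

*Remark 1.* Compare the sampled and exact runs under the same allocation. Each sampled step is conditionally unbiased with variance at most $\alpha^2L^2$. Exact steps are non-expansive, and averaging does not increase the mean squared distance. Therefore
$$\mathbb E\|\theta_T^{\rm sampled}-\theta_T\|^2\le\eta^2L^2T/K.$$
The upper bound follows from (7). In the normalization of Appendix C, the condition on $K$ makes this distance at most $c_2\varrho/4$ with probability at least $1/2$. On that event, Lemma 7 holds with $c_2\varrho/4$ in place of $c_2\varrho/2$. Since $R\ge0$, the lower bound follows. ∎
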